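# Illusory Correlation Across Alternatives That Really Differ

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who avoids alternatives she thinks poorly of ends up with correlated beliefs about independent attributes. Denrell and Le Mens (2008) gave conditions on the sampling rule that determine the sign of this correlation for one alternative. This paper asks whether the sign survives when stationary beliefs are compared across alternatives that really differ. The differences may be arbitrary, provided they are independent across attributes. With two attributes, and under the same conditions on the rule, Kendall's and Spearman's rank correlations never take the opposite sign. Pearson's correlation can, but by at most $1/3$, and logistic sampling rules come arbitrarily close to this bound. With $N$ attributes and a rule that predicts positive correlation, the sharp lower bound on Pearson's correlation is $-(N-1)/(N+1)$.

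**Keywords:** Experience Sampling; Illusory Correlation; Heterogeneity; Rank Correlation; Total Positivity.

## Introduction

Sampling explanations of judgment start from the fact that beliefs determine which experiences a person goes on to have (Denrell, 2005). Building on their model of social influence (Denrell & Le Mens, 2007), Denrell and Le Mens (2008) showed that this feedback creates illusory correlations. Compensatory and disjunctive evaluations produce positive correlations, and conjunctive evaluations produce negative ones. They later applied the account to the halo effect and to stereotypes (Denrell & Le Mens, 2011).

The propositions of the 2008 paper concern one alternative, or equivalently many alternatives with identical outcome distributions. A person who thinks that competence goes with creativity, however, is comparing people who differ. Some are more able than others, and some are more erratic.

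Such differences can matter. Imagine that on each trait half of your colleagues are steady and barely adequate. The other half are usually excellent but occasionally a little worse than adequate. The two traits are assigned independently, and you drop a colleague only when you think poorly of both. In the long run you will have dropped those who are erratic on both traits. Everyone you regard as excellent on one trait will then be ordinary on the other. Across colleagues your beliefs are negatively correlated, although your rule is disjunctive.

We determine what remains of the predicted sign in populations of any composition with independent attributes. With two attributes, neither Kendall's $\tau$ nor Spearman's $\rho$ can be reversed (Proposition 1). Pearson's $r$ can be, and the largest possible reversal is $1/3$ (Propositions 2 and 3). For more attributes we prove a rank inequality for both kinds of rule (Proposition 4). For rules that predict positive correlation, we also find the sharp lower bound on $r$ (Proposition 5).

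The closest earlier results that we know assume ordered heterogeneity. Positive dependence is preserved when a family that increases stochastically in its parameters is mixed over associated parameters (Jogdeo, 1978). Correlation tests of complementarity in economics rest on similar monotonicity (Holmström & Milgrom, 1994; Athey & Stern, 1998). Such arguments yield positive quadrant dependence, which fixes the signs of $\tau$, $\rho$ and $r$ together (Lehmann, 1966). They cannot cover the present problem, in which these signs can differ. We use an exchange argument that needs no ordering of the population.

## Model

We keep the learning process of Denrell and Le Mens (2008) and apply it to each member of a population. Throughout, "increasing" and "decreasing" are meant weakly.

1. Each member has a *type* $\theta_k$ on attribute $k=1,\dots,N$. For a randomly drawn member, $\theta_1,\dots,\theta_N$ are independent. Their distributions are arbitrary.
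2. The type $\theta_k$ determines the distribution of observations of attribute $k$, which has a finite mean. Given the types, observations are independent across attributes and periods.
3. When a member is sampled, all its attributes are observed. A belief $x_k$ and a new observation $\xi_k$ give the new belief $(1-b)x_k+b\xi_k$, where $0<b<1$. Without sampling, beliefs stay as they are.
4. A member about which the beliefs are $x=(x_1,\dots,x_N)$ is sampled with probability $Q(x)\in(0,1]$. The rule $Q$ is increasing and common to all members. It is defined on a product of intervals containing the observations.

Write $W=1/Q$. Call the rule **positive** if

$$W(x\vee y)\,W(x\wedge y)\ \ge\ W(x)\,W(y)\quad\text{for all }x,y, \tag{1}$$

where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Call it **negative** if the reverse inequality always holds. In either case it is **strict** if the inequality is strict whenever $x$ and $y$ are incomparable.

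A smooth rule is positive when the cross derivatives of $\ln Q$ are nonpositive, and negative when they are nonnegative. These are the weak forms of Denrell and Le Mens's conditions. Their main example, for positive attribute values, is

$$Q(x)=\frac1{1+e^{-s(u_p(x)-c)}},\qquad u_p(x)=\Big(\frac1N\sum_k x_k^p\Big)^{1/p},\qquad s>0. \tag{2}$$

Their calculations show that this rule is strictly positive for $1\le p<\infty$. Directly from (1), the disjunctive rule $u_\infty=\max$ is positive and the conjunctive rule $u_{-\infty}=\min$ is negative.

## The Pooled Distribution of Beliefs

Let $G_{k,\theta_k}$ be the distribution of $b\sum_{t\ge0}(1-b)^t\xi_t$, where the $\xi_t$ are independent observations of attribute $k$ and $\xi_0$ is the most recent. This is the stationary distribution of the belief when sampling never stops. Under the rule $Q$, the stationary distribution for a member of type $\theta$ is

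$$H_\theta(dx)=\frac{W(x)}{Z(\theta)}\prod_k G_{k,\theta_k}(dx_k), \tag{3}$$

where we assume that the normalizing constant $Z(\theta)$ is finite (Denrell & Le Mens, 2007). No densities are needed. A distribution is stationary exactly when, after weighting by $Q$, it is invariant under updating in every period.

We study the **pooled distribution**, obtained by drawing $\theta$ from the population and then drawing beliefs $(X_1,\dots,X_N)$ from $H_\theta$. All correlations below refer to this distribution. If $Q$ is constant, the pooled beliefs are independent, so any dependence among them is due to sampling.

The difficulty comes from $Z(\theta)$, which generally does not factor over attributes. Averaging (3) over types therefore need not give another distribution of the form (3).

## Does the Correlation Keep Its Sign When $N=2$?

In this section the two beliefs are written $X$ and $Y$. We treat rank correlation first, then linear correlation, and then the rules in (2).

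### Rank Correlation

For independent draws $(X^i,Y^i)$ from the pooled distribution, define

$$\tau=E\big[\operatorname{sgn}(X^1-X^2)\operatorname{sgn}(Y^1-Y^2)\big],\qquad \rho=3E\big[\operatorname{sgn}(X^1-X^2)\operatorname{sgn}(Y^1-Y^3)\big].$$

We break ties by attaching an independent uniform label to every value. This changes neither expectation.

The *pattern* of $n$ points lists their $Y$-ranks in increasing order of $X$. Then

$$\tau=2P(\text{pattern }12)-1,\qquad \rho=2P(\text{pattern }123,\ 132\text{ or }213)-1. \tag{4}$$

To check the second identity, sum $\operatorname{sgn}(X^i-X^j)\operatorname{sgn}(Y^i-Y^l)$ over the six orderings $(i,j,l)$ of three points. The sum is $2$ for the three listed patterns and $-2$ for the other three, and its expectation is $2\rho$.

**Proposition 1** *Let $N=2$. In every population:*

*i) a positive rule gives $\tau\ge0$ and $\rho\ge0$;*

*ii) a negative rule gives $\tau\le0$ and $\rho\le0$.*

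*The inequalities are strict if the rule is strict and, on each attribute, a positive fraction of the population has nonconstant observations.*

**Proof.** Take $n=2$ for $\tau$ and $n=3$ for $\rho$. Call the patterns listed in (4) *favorable*. They make up half of the $n!$ patterns.

Draw $n$ members, with types $(\theta_1^i,\theta_2^i)$. Since types are independent across attributes, the reassigned list $(\theta_1^i,\theta_2^{\sigma(i)})_{i\le n}$ has the same distribution for every permutation $\sigma$. Let $p_\sigma$ be the probability that beliefs about members with these reassigned types form a favorable pattern. The overall probability of a favorable pattern is then $E[\sum_\sigma p_\sigma]/n!$. For i), it suffices to show that every fixed list of types satisfies

$$\sum_\sigma p_\sigma\ \ge\ n!/2. \tag{5}$$

Draw $x^i$ from $G_{1,\theta_1^i}$ and $y^j$ from $G_{2,\theta_2^j}$, all independently and with tie-breaking labels. Put

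$$V_\sigma=\prod_{i=1}^n W(x^i,y^{\sigma(i)}).$$

Let $A$ be the random set of those $\sigma$ for which the points $(x^i,y^{\sigma(i)})$ form a favorable pattern. Each pattern arises from exactly one $\sigma$, so $|A|=n!/2$. By (3),

$$p_\sigma=\frac{E[V_\sigma;\,\sigma\in A]}{E[V_\sigma]}. \tag{6}$$

By (1), exchanging the $y$-values of a discordant pair of points cannot lower the product of the weights. For $n=2$, such an exchange turns $21$ into $12$. For $n=3$:

- one exchange turns $321$ into $231$;
- one exchange turns either of $231$ and $312$ into either of $132$ and $213$;
- one exchange turns either of $132$ and $213$ into $123$.

So every favorable pattern can be reached from every unfavorable one. It follows that $V_\sigma\ge V_{\sigma'}$ whenever $\sigma\in A$ and $\sigma'\notin A$. Claim 1 in the Appendix, applied to (6), gives (5).

For a negative rule all these comparisons are reversed. Claim 1 applied to the complement of $A$ gives ii).

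For strictness, suppose that the support of an observation contains $v\ne v'$. The support of the corresponding $G$ then contains the three points $v$, $v'$ and $(1-b)v+bv'$. By countability, each attribute has three disjoint rational intervals that all receive positive mass from $G_{k,\theta_k}$, for a set of types of positive probability. Suppose all the drawn types lie in these sets. With positive probability the points $(x^i,y^i)$ form the increasing pattern without ties, and the same holds for the decreasing pattern. Under a strict rule, $V_{\rm id}$ is the unique largest weight on one of these events and the unique smallest on the other. The strict part of Claim 1 applies. ■

For twice continuously differentiable rules, the conditions are also necessary for these conclusions to hold in every population. If the cross derivative of $\ln Q$ has the wrong sign at an interior point, confine noisy observations to a small box around that point. The strict part of Proposition 1 then gives rank correlations of the wrong sign.

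### Linear Correlation

Call an attribute **ordered** if its types are real numbers with the following property. Whenever $\theta<\theta'$ and $v$ is a decreasing $(0,\infty]$-valued function integrable for both types, the normalized measure $vG_{\theta'}$ stochastically dominates the normalized measure $vG_\theta$. This is a form of the reversed hazard rate order (Capéraà, 1988).

The property holds when the $G_\theta$ have monotone likelihood ratios, because a common weight cancels from those ratios. In particular, it holds when observations equal the type plus noise with a fixed log-concave density, such as the normal. The $G_\theta$ are then translates of one log-concave distribution. An attribute on which all members have the same type is also ordered.

**Proposition 2** *Let $N=2$ and let the pooled beliefs have finite, positive variances. A positive rule gives $r\ge-1/3$, and a negative rule gives $r\le1/3$. If at least one attribute is ordered, these bounds improve to $r\ge0$ and $r\le0$.*

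**Proof.** Consider a positive rule. Rescale $X$ and $Y$ to have variance one, and put $S=X+Y$ and $D=X-Y$. By Claim 4, the covariance of $X$ and $Y$ is nonnegative given $\theta_1$, and also given $\theta_2$. Thus $\operatorname{Var}(D\mid\theta_k)\le\operatorname{Var}(S\mid\theta_k)$ for $k=1,2$. By Claim 3,

$$2(1-r)=\operatorname{Var}D\le\sum_{k=1}^2E\operatorname{Var}(D\mid\theta_k)\le\sum_{k=1}^2E\operatorname{Var}(S\mid\theta_k)\le2\operatorname{Var}S=4(1+r). \tag{7}$$

Hence $r\ge-1/3$. If one attribute is ordered, Claim 4 gives $r\ge0$ directly.

For a negative rule, apply the same argument to $(X,-Y)$, taking $X$ to be the ordered attribute if there is one. The weight $W(x,-y)$ satisfies (1) and is decreasing in $x$, as Claim 4 requires. ■

### Reversals Under Compensatory, Disjunctive and Conjunctive Rules

The constant $1/3$ is already sharp for the rules in (2).

**Proposition 3** *Let $N=2$ and fix $b\in(0,1)$. Let $s$, $c$ and the population vary, with bounded observations and two equally likely types on each attribute.*

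*i) For each $p\in[1,\infty]$, the infimum of $r$ under (2) is $-1/3$.*

*ii) For $p=-\infty$, the supremum of $r$ under (2) is $1/3$.*

**Proof.** Proposition 2 gives the bounds. The beliefs in each construction below are uniformly bounded, so convergence in distribution implies convergence of moments.

i) Fix a small $\varepsilon>0$. A *steady* type always yields $1$. An *erratic* type yields $1-\varepsilon$ with probability $\varepsilon$, and $2$ otherwise. Use these two types on both attributes, set $c=1-3\varepsilon/4$, and let $s\to\infty$.

Recall that $(x+y)/2\le u_p(x,y)\le\max(x,y)$. If either belief is at least $1$, then $u_p\ge1-\varepsilon/2>c$, so $W\to1$ uniformly on that region. For a member with a steady attribute, $H_\theta$ therefore converges to $G_{1,\theta_1}\otimes G_{2,\theta_2}$.

For a doubly erratic member, this product measure gives positive mass to $[1-\varepsilon,1-0.9\varepsilon]^2$, where $W\ge e^{0.15s\varepsilon}$. Thus $Z(\theta)\to\infty$, and $H_\theta$ concentrates on $[1-\varepsilon,1]^2$.

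Now let $\varepsilon\to0$. The erratic type's $G$ converges to the point mass at $2$. In the limit, the pooled distribution has mass $1/2$ at $(1,1)$ and mass $1/4$ at each of $(2,1)$ and $(1,2)$. Its variances are $3/16$ and its covariance is $-1/16$.

ii) The conjunctive rule is unchanged when all values and $c$ are shifted together. We may therefore allow negative values and take $c=0$, so that $W=1+\max(e^{-sx},e^{-sy})$. Fix $0<\varepsilon<b$, put $\delta=e^{-s(1-\varepsilon/2)}$, and use these types:

| | Steady | Erratic |
|---|---|---|
| Attribute 1 | always $-\varepsilon$ | $-1/b$ with probability $\delta$, otherwise $0$ |
| Attribute 2 | always $0$ | $-\varepsilon$ with probability $\varepsilon$, otherwise $1$ |

Let $G_1$ and $G_2$ be the belief distributions of the erratic types when sampling never stops. As $s\to\infty$,

$$M:=\int e^{-sx}\,dG_1=\prod_{t\ge0}\Big[1+\delta\big(e^{s(1-b)^t}-1\big)\Big]\sim e^{s\varepsilon/2},$$

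because the factor with index $t\ge1$ exceeds $1$ by at most $s(1-b)^te^{-s(b-\varepsilon/2)}$. There are four kinds of member.

*Both attributes steady.* The beliefs are $(-\varepsilon,0)$.

*Only the second erratic.* Here $W$ is constant, so $X=-\varepsilon$ and $Y$ has distribution $G_2$.

*Only the first erratic.* Here $W=1+e^{-sx}$, and the term $1$ is negligible because $M\to\infty$. Under the weight $e^{-sx}$, past observations remain independent. The latest equals $-1/b$ with probability tending to one. Each earlier one does so with probability at most $\delta e^{s(1-b)}\to0$. The beliefs converge to $(-1,0)$.

*Both erratic.* We have $0\le W-e^{-sy}\le1+e^{-sx}$. Also, $\int e^{-sy}\,dG_2\ge\kappa e^{0.9s\varepsilon}$ for some $\kappa>0$ independent of $s$, and this dominates $1+M$. So $W$ may be replaced by $e^{-sy}$ with vanishing error in total variation. The beliefs converge to $(0,-\varepsilon)$.

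Letting $\varepsilon\to0$ gives mass $1/2$ at $(0,0)$ and mass $1/4$ at each of $(0,1)$ and $(-1,0)$. The correlation is $1/3$. ■

### Why Do Rank and Linear Correlations Disagree?

For finite $p$, the population in part i) has $r$ close to $-1/3$, while Proposition 1 gives $\tau>0$ and $\rho>0$. The doubly erratic members explain the difference. They are abandoned at beliefs slightly below everyone else's on both attributes.

In terms of ranks, this group is concordant with each of the other three. That outweighs the single discordance between the groups near $(2,1)$ and $(1,2)$. In terms of distances, the abandoned group can hardly be told apart from the steady one, and only the discordance remains.

## Discussion

Proposition 1 gives the sampling account a prediction that can be tested without knowing how the alternatives differ. They may vary in level, reliability and skewness, and the learning rate may be unknown. With two independent attributes, a population rank correlation of the wrong sign contradicts the model. A moderately reversed linear correlation does not, unless one of the attributes is known to be ordered.

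The results concern stationary beliefs, a common rule, and sampling decisions made separately for each member. They make no claim about finite horizons. The extreme reversals use steep rules and rare observations, so they show what is possible and need not be typical.

## Illusory Correlation Across a Population When $N>2$

Denrell and Le Mens (2008) remark that negative dependence is hard to analyze beyond two attributes. Agreement among rankings is one measure for which positive and negative rules can be treated alike.

**Proposition 4** *Draw $n\ge2$ members independently from any population, and rank them by the beliefs about each attribute, breaking ties at random. Under a positive rule, the probability that all $N$ rankings coincide is at least its chance value $(n!)^{1-N}$. Under a negative rule, it is at most that value.*

**Proof.** Proceed as in Proposition 1, now reassigning the types of attributes $2,\dots,N$ by separate permutations. There are $(n!)^{N-1}$ reassignments $\sigma$. For each draw of the values, exactly one of them, $\sigma^*$, makes all rankings coincide.

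A fixed sequence of compare-and-exchange steps, as in bubble sort, sorts every list of length $n$. Apply this sequence to all coordinates at once. Each step replaces two vectors by their coordinatewise minimum and maximum, and the final product of weights is $V_{\sigma^*}$. So $V_{\sigma^*}$ is the largest of the $V_\sigma$ under a positive rule and the smallest under a negative rule. This is the rearrangement inequality of Lorentz (1953).

Apply Claim 1 to $\{\sigma^*\}$ in the first case and to its complement in the second. The probabilities of agreement, summed over $\sigma$, are at least one and at most one, respectively. Averaging over types completes the proof. ■

For $N=3$ and $n=2$, the probability of agreement is $(1+\tau_{12}+\tau_{13}+\tau_{23})/4$. Thus the average of the three Kendall correlations cannot be reversed.

For linear correlation, the worst case depends on how many attributes fail to be ordered.

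**Proposition 5** *Let $N\ge2$ and $1\le m\le N$. Suppose the rule is positive and all but at most $m$ attributes are ordered. Then any two pooled beliefs with finite, positive variances satisfy*

$$r\ \ge\ -\frac{m-1}{m+1}.$$

*For every $b\in(0,1)$, this constant is the best possible over such rules and populations.*

**Proof.** *The bound.* Number the attributes so that those after the first $m$ are ordered. For $k\le m$, let $\mathcal F_k$ be generated by $\theta_1,\dots,\theta_m$ with $\theta_k$ omitted. Claim 4 shows that the two beliefs have nonnegative covariance given $\mathcal F_k$. The calculation (7), now with $m$ terms, gives $1-r\le m(1+r)$.

For $m=1$, a constant rule attains the bound. For $m\ge2$ it suffices to take $N=m$, since homogeneous attributes that the rule ignores can be added. We first construct a discrete problem and then realize it in the learning model.

*A discrete problem.* Let the types be independent fair bits, and put $K=\sum_k\theta_k$. Let $J=\{-m-1,\dots,m+1\}$. For $j\in J^m$, define

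$$\Phi(j)=m^2\sum_{k<m}\big(\lceil j_k/2\rceil-\lfloor j_{k+1}/2\rfloor\big)^2+\big(\lfloor j_1/2\rfloor-\tfrac14\big)^2+\big(\lceil j_m/2\rceil-\tfrac14\big)^2.$$

Each cross term is a negative multiple of a product of increasing functions of two different coordinates. Hence $e^{-\beta\Phi}$ satisfies (1) for $\beta>0$.

Minimize $\Phi$ subject to $j_k\equiv\theta_k\pmod2$ for all $k$. If the first sum vanishes, put $z_0=\lfloor j_1/2\rfloor$ and $z_k=\lceil j_k/2\rceil$. Then $z_k=z_{k-1}+\theta_k$ and $j_k=z_{k-1}+z_k$, and

$$\Phi=\tfrac12\big[K^2+(z_0+z_m-\tfrac12)^2\big].$$

Since $z_0+z_m$ has the parity of $K$, the unique best choice is

$$z_0=-\lfloor K/2\rfloor,\qquad z_m=\lceil K/2\rceil. \tag{8}$$

The resulting $j$ lies in $J^m$ and has $\Phi<m^2$. It therefore also beats every $j$ for which the first sum is nonzero.

Let $\Pi=K\bmod2$. The two variables in (8) are $(\Pi-K)/2$ and $(\Pi+K)/2$. For $m\ge2$, $\Pi$ is independent of each $\theta_k$ and so is uncorrelated with $K$. Since $\operatorname{Var}\Pi=1/4$ and $\operatorname{Var}K=m/4$, the correlation in (8) is $(1-m)/(1+m)$.

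*Realization.* For $0<\eta<1$, define belief levels

$$v_1(j)=\lfloor j/2\rfloor+\eta j-L,\qquad v_k(j)=\lceil j/2\rceil+\eta j-L\quad(k\ge2),\qquad j\in J.$$

They increase strictly in $j$ and lie within $R=2(m+1)$ of $-L$. Choose $L$ large enough that some $L_0$ satisfies $(1-b)(L+R)<L_0<L-R$.

Let $j_k(x_k)$ be the index of the level nearest to $x_k$, with ties resolved downward, and let $\Lambda=\max\Phi$. For $0<\delta<1$, put $\chi(t)=1$ if $t\le-L_0$ and $\chi(t)=\delta^2$ otherwise. Define

$$W(x)=C\exp\Big\{-\beta\Big[\Phi(j(x))+\Lambda\sum_kj_k(x_k)\Big]\Big\}\prod_k\chi(x_k),$$

with $C$ chosen so that $W\ge1$. This function is decreasing and satisfies (1), so $Q=1/W$ is a positive rule.

An observation of attribute $k$ is $0$ with probability $1-\delta$. Otherwise it is $v_k(j)/b$, where $j$ is drawn from the elements of $J$ of parity $\theta_k$, with probabilities $\pi_{\theta_k}(j)$ proportional to $e^{\beta\Lambda j}$.

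As $\delta\to0$, the measure $\delta^{-1}\chi G_{k,\theta_k}$ converges weakly to the distribution with mass $\pi_{\theta_k}(j)$ at $v_k(j)$. To see this, separate three cases.

- Beliefs above $-L_0$ contribute mass at most $\delta$.
- The latest observation is nonzero with probability $\delta$. The belief is then below $-L_0$, and it equals $v_k(j)$ plus a term that tends to zero in probability. This case gives the stated limit.
- Suppose the latest observation is zero and the belief is at most $-L_0$. Fix $n$ with $(1-b)(L+R)+(1-b)^n(L+R)/b<L_0$. At least two of the latest $n$ observations must be nonzero. This has probability $O(\delta^2)$ and contributes mass $O(\delta)$.

The exponential factor in $W$ is bounded and is continuous at the grid of levels. By (3), $H_\theta$ therefore converges to the distribution with mass proportional to $e^{-\beta\Phi(j)}$ at $(v_k(j_k))_k$, for $j\equiv\theta\pmod2$.

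Now let $\beta\to\infty$ and then $\eta\to0$. The pair $(X_1+L,X_m+L)$ converges in distribution to (8). The beliefs are uniformly bounded, so their correlation converges as well. ■

In the limit (8), two members whose values of $K$ differ by at least two are discordant. This event has probability tending to one as $m$ grows. With many attributes, a positive rule can therefore make one pairwise $\tau$ arbitrarily close to $-1$. So Proposition 1 does not extend pair by pair to arbitrary $N$.

## Appendix: On Weights, Mixtures and Variances

### An Inequality for Normalized Weights

**Claim 1** *Let $(V_\sigma)_{\sigma\in\Sigma}$ be finitely many positive, integrable random variables. Let $A$ be a random subset of $\Sigma$ of fixed size $q$, with $0<q<|\Sigma|$. Suppose that $V_\sigma\ge T:=\max_{\sigma'\notin A}V_{\sigma'}$ for all $\sigma\in A$. Then*

$$\sum_\sigma\frac{E[V_\sigma;\,\sigma\in A]}{E[V_\sigma]}\ \ge\ q.$$

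*The inequality is strict if some $\sigma$ has both $P(\sigma\notin A)>0$ and $P(V_\sigma>T)>0$.*

**Proof.** We have $V_\sigma\ge T$ when $\sigma\in A$, and $V_\sigma\le T$ otherwise. The ratio $u/(u+w)$ increases in $u$ and decreases in $w$. Therefore

$$\frac{E[V_\sigma;\,\sigma\in A]}{E[V_\sigma;\,\sigma\in A]+E[V_\sigma;\,\sigma\notin A]}\ \ge\ \frac{E[T;\,\sigma\in A]}{E[T]}.$$

The right sides sum to $E[T|A|]/E[T]=q$, where $|A|$ is the size of $A$. Under the extra condition, $E[V_\sigma;\sigma\in A]>E[T;\sigma\in A]$ and $E[T;\sigma\notin A]>0$, so the inequality for that $\sigma$ is strict. ■

### Two Classical Inequalities

**Claim 2** (Fortuin, Kasteleyn & Ginibre, 1971; Karlin & Rinott, 1980) *Suppose a probability distribution on $\mathbb R^N$ has a density satisfying (1) with respect to a product of $\sigma$-finite measures. Then any two increasing functions have nonnegative covariance, whenever it exists. In particular, this holds for independent coordinates.*

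**Claim 3** (Efron & Stein, 1981; Boucheron, Lugosi & Massart, 2013, Theorem 3.1) *Let $\theta_1,\dots,\theta_m$ be independent, and let $\mathcal F_k$ be generated by all of them except $\theta_k$. Every square-integrable $U$ satisfies $\operatorname{Var}U\le\sum_kE\operatorname{Var}(U\mid\mathcal F_k)$.*

Claim 3 is usually stated for functions of $\theta=(\theta_1,\dots,\theta_m)$. The general case follows by applying it to $E[U\mid\theta]$. The remaining variance $E\operatorname{Var}(U\mid\theta)$ is added once on the left and $m$ times on the right.

### Averaging Over Types

The next claim combines the standard argument for monotone mixtures (Jogdeo, 1978) with the observation that one attribute needs no ordering.

**Claim 4** *Let beliefs follow (3), with independent types and a weight $W\ge1$ satisfying (1). Let $O$ be a possibly empty set of ordered attributes in each of which $W$ is decreasing, and let $k\notin O$. Given the types of the attributes outside $O\cup\{k\}$, any two square-integrable beliefs have nonnegative covariance.*

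**Proof.** Fix the types outside $O\cup\{k\}$. By truncation, it suffices to consider bounded increasing functions $f$ and $g$ of the beliefs.

First fix the types $\theta_O$ as well, and average (3) over $\theta_k$. The result has density $W$ with respect to a product measure whose $k$th factor is the finite measure $E_{\theta_k}[G_{k,\theta_k}/Z(\theta)]$. Claim 2 gives $\operatorname{Cov}(f,g\mid\theta_O)\ge0$.

Next we show that $\int f\,dH_\theta$ increases in $\theta_l$ for each $l\in O$. Under $H_\theta$, the marginal distribution of $X_l$ is proportional to $vG_{l,\theta_l}$, where

$$v(x_l)=\int W(x)\prod_{i\ne l}G_{i,\theta_i}(dx_i)$$

is decreasing. Where $v(t)$ is finite, let $\bar f(t)$ be the conditional mean of $f$ given $X_l=t$, computed from (3). Neither $v$ nor $\bar f$ depends on $\theta_l$.

For $t<t'$, condition (1) makes $W(t',\cdot)/W(t,\cdot)$ increasing in the remaining coordinates. Claim 2, applied to the conditional distribution at $t$, shows that weighting by this ratio cannot lower the mean of $f(t,\cdot)$. Since $f(t',\cdot)\ge f(t,\cdot)$, we get $\bar f(t')\ge\bar f(t)$. The definition of an ordered attribute now shows that $\int f\,dH_\theta$ increases in $\theta_l$.

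After averaging over $\theta_k$, both $E[f\mid\theta_O]$ and $E[g\mid\theta_O]$ are increasing functions of independent variables. Their covariance is nonnegative by Claim 2. The law of total covariance completes the proof. ■

## References

Athey, S., & Stern, S. (1998). *An empirical framework for testing theories about complementarity in organizational design* (NBER Working Paper 6600).

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Capéraà, P. (1988). Tail ordering and asymptotic efficiency of rank tests. *Annals of Statistics*, 16, 470–478.

Denrell, J. (2005). Why most people disapprove of me: Experience sampling in impression formation. *Psychological Review*, 112, 951–978.

Denrell, J., & Le Mens, G. (2007). Interdependent sampling and social influence. *Psychological Review*, 114, 398–422.

Denrell, J., & Le Mens, G. (2008). Illusory correlation as the outcome of experience sampling. *Proceedings of the Annual Meeting of the Cognitive Science Society*, 30.

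Denrell, J., & Le Mens, G. (2011). Seeking positive experiences can produce illusory correlations. *Cognition*, 119, 313–324.

Efron, B., & Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9, 586–596.

Fortuin, C. M., Kasteleyn, P. W., & Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22, 89–103.

Holmström, B., & Milgrom, P. (1994). The firm as an incentive system. *American Economic Review*, 84, 972–991.

Jogdeo, K. (1978). On a probability bound of Marshall and Olkin. *Annals of Statistics*, 6, 232–234.

Karlin, S., & Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis*, 10, 467–498.

Lehmann, E. L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics*, 37, 1137–1153.

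Lorentz, G. G. (1953). An inequality for rearrangements. *American Mathematical Monthly*, 60, 176–179.
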